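# The Price of Strict Subadditivity for Uncertainty Measures in the Dempster-Shafer Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Harmanec's axioms for an uncertainty measure demand equality in subadditivity when two subsystems do not interact. The converse cannot be added under his normalization, which assigns one bit to total ignorance about two alternatives. I show that it can be added once this value is replaced by any $c>1$, with all his other axioms kept, and I determine how strong it can be. A Pinsker inequality with a nonincreasing coefficient $\kappa(N)$ on $N$-element frames forces $c-1$ to be at least a constant times $\sum\kappa(N)$ for the uniform distance between belief functions. For the total variation distance between basic probability assignments, the series is $\sum\kappa(N)\log N$. For $1<c\le2$, a construction matches both bounds up to an absolute factor.

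## 1 Introduction

In probability theory, the two marginal entropies add up to the joint entropy only under independence. This is why their excess, the mutual information, measures dependence. In the Dempster-Shafer Theory (DST), even subadditivity has been hard to achieve. Harmanec and Klir [8] established it for the maximum entropy measure $AU$. Harmanec [7] then proposed requirements (R0)–(R8) and proved that $AU$ is the least measure obeying them. But the mutual information of $AU$ can vanish for subsystems that interact. So can that of the sum of $AU$ and nonspecificity, proposed by Maeda and Ichihashi [10].

Jiroušek and Kratochvíl [9] recently stressed that a mutual information for DST needs a *strictly* subadditive entropy. They examined twenty-five entropies from the literature and found none that fully met their criteria. Shenoy [11] defined a mutual information from the decomposable entropy, but that entropy is zero for total ignorance and so violates Harmanec's monotonicity requirement. I know of no earlier measure that is strictly subadditive and satisfies (R0)–(R7).

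This paper asks how far Harmanec's subadditivity requirement can be strengthened. The answer depends on his last requirement, (R8), which sets the uncertainty $c$ of total ignorance about two alternatives to $1$. Given (R0)–(R7), strict subadditivity is possible exactly when $c>1$, and it is then attained by a measure between $AU$ and $c\cdot AU$. The main results, Theorems 5 and 9, are quantitative. The first is a lower bound on the excess $c-1$ needed for a prescribed sensitivity to interaction, valid for every measure satisfying (R0)–(R7). The second is a construction that meets this bound, up to an absolute factor, when $c\le2$.

## 2 Notation and Basic Definitions

Frames are finite and nonempty, and logarithms are to base 2. I write $H$ and $I$ for Shannon entropy and mutual information, and $h$ for the binary entropy function.

A *basic probability assignment* (b.p.a.) $m$ on a frame $X$ is the distribution of a random nonempty set $S\subseteq X$. I use $m$ and $S$ interchangeably as arguments. The possible values of $S$ are the *focal elements*, and $Bel(A)=\Pr(S\subseteq A)$. A b.p.a. is *Bayesian* if $S$ is always a singleton, and *vacuous* if $S=X$ always.

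If $X=Y_1\times Y_2$, then $S_1,S_2$ denote the projections of $S$, and $m\downarrow Y_1$, $m\downarrow Y_2$ their distributions. The product $m_1\otimes m_2$ is the distribution of the Cartesian product of independent random sets with distributions $m_1,m_2$. Put
$$m^\times=(m\downarrow Y_1)\otimes(m\downarrow Y_2).$$
The two subsystems are *noninteractive* if $m=m^\times$. The *mutual information* of a functional $\mathcal U$ is
$$T_{\mathcal U}(m)=\mathcal U(m\downarrow Y_1)+\mathcal U(m\downarrow Y_2)-\mathcal U(m).$$

The total variation distance between probabilities has two natural extensions to DST:
$$d_{Bel}(m,m')=\max_A|Bel(A)-Bel'(A)|,\qquad d_{mass}(m,m')=\tfrac12\sum_A|m(A)-m'(A)|.$$
The letter $d$ stands for either one. I put $\lambda(N)=1$ when $d=d_{Bel}$, and $\lambda(N)=\log N$ when $d=d_{mass}$.

A *selection* of $S$ is a random point $\xi$, jointly distributed with $S$, such that $\xi\in S$. By Dempster's theorem ([3]; [7, Theorem 5]), the distributions of selections are exactly the probabilities dominating $Bel$. Hence
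$$AU(S)=\max_\xi H(\xi).$$
For a finite-valued variable $W$, let $AU(S\mid W)$ be the average of $AU$ over the conditional distributions of $S$ given $W$. Equivalently, it is the maximum of $H(\xi\mid W)$ over selections jointly distributed with $(S,W)$.

The *nonspecificity* [4] is $GH(S)=E\log|S|$. Choosing $\xi$ uniformly in $S$ shows that $GH\le AU$.

## 3 Axioms for a Strictly Subadditive Measure

The requirements (R0)–(R7) are those of [7].

**(R0) Functionality.** $\mathcal U$ assigns a real number to each b.p.a. on each frame.

**(R1) Label Independency.** Bijections between frames preserve $\mathcal U$.

**(R2) Continuity.** $\mathcal U$ varies continuously as mass is moved from one set to another.

**(R3) Expansibility.** Adjoining a point that lies in no focal element preserves $\mathcal U$.

**(R4) Subadditivity.** $T_{\mathcal U}(m)\ge0$.

**(R5) Additivity.** If $m=m^\times$, then $T_{\mathcal U}(m)=0$.

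**(R6) Monotone Dispensability.** Moving mass from a set to a superset does not lower $\mathcal U$.

**(R7) Probabilistic Normalization.** The uniform Bayesian b.p.a. on two points has uncertainty $1$.

I leave the second normalization as a parameter. Harmanec's (R8) is the case $c=1$.

**(R8$_c$) Nonspecificity Normalization.** The vacuous b.p.a. on two points has uncertainty $c$.

The next requirement is the converse of (R5). It says that among all joint assignments with given projections, the noninteractive one is the only one of maximal uncertainty.

**(R9) Strict Subadditivity.** If $m\ne m^\times$, then $T_{\mathcal U}(m)>0$.

For probabilities, Pinsker's inequality bounds the mutual information from below by a constant times the squared distance from independence. Here I let the coefficient depend on the size of the frame. Throughout, $\kappa:\{4,5,\dots\}\to[0,\infty)$ is nonincreasing.

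**(R9$_\kappa$) Pinsker Inequality.** If $|Y_1|,|Y_2|\ge2$ and $N=|Y_1||Y_2|$, then
$$T_{\mathcal U}(m)\ge\kappa(N)\,d(m,m^\times)^2.$$

If a factor has one element, then $m=m^\times$. So (R9$_\kappa$) implies (R9) when $\kappa$ is everywhere positive. The strength of (R9$_\kappa$) will be measured by
$$\sigma=\sum_{N\ge4}\kappa(N)\lambda(N)\qquad\text{or}\qquad\sigma^*=\sum_{n\ge2}2^n\lambda(2^n)\kappa(2^n).$$
Grouping the terms of $\sigma$ into dyadic blocks gives
$$\sigma/2\le\sigma^*\le4\sigma.\tag{1}$$

## 4 Consequences of the Requirements

In this section $\mathcal U$ satisfies (R0)–(R7) and (R8$_c$). I begin with what is needed from [7].

**Theorem 1** (Harmanec [7]) *If $S\subseteq S'$ with probability one, then $\mathcal U(S)\le\mathcal U(S')$. On Bayesian assignments $\mathcal U$ is the Shannon entropy. Moreover, $\mathcal U\ge AU$, $c\ge1$, and a b.p.a. with the single focal element $A$ has uncertainty $c\log|A|$.*

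**Proof.** For the first claim, move the mass $\Pr(S=A,S'=B)$ from $A$ to $B$ for each pair in turn, using (R6). The second claim is Theorem 2 of [7], which assumes only (R1)–(R5) and (R7). Applied to $\{\xi\}\subseteq S$, these two claims give $\mathcal U\ge AU$, and so $c\ge1$. The last claim is Theorem 3 of [7] applied to $\mathcal U/c$; that theorem assumes only (R1), (R3), (R5), (R6) and (R8). ∎

An elementary example disposes of the case $c=1$.

**Theorem 2** *If $\mathcal U$ satisfies (R9), then $c>1$. If it satisfies (R9$_\kappa$), then $\kappa(4)\le4(c-1)$.*

**Proof.** On $\{0,1\}^2$, give mass $1/2$ to each of $\{00,11\}$ and $\{01,10\}$. Both projections are vacuous. After relabeling the four points, this b.p.a. is the product of a fair coin and a vacuous b.p.a. on two points. Thus $T_{\mathcal U}(m)=2c-(1+c)=c-1$, while $d(m,m^\times)\ge1/2$. ∎

Next I turn the Pinsker inequality into a strong form of concavity. The idea of deriving concavity from additivity and subadditivity goes back to Aczél, Forte and Ng [1].

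**Theorem 3** *(a) If $m_0,m_1$ are b.p.a.'s on disjoint frames and $\varepsilon\in(0,1)$ is rational, then on the union of the frames*
$$\mathcal U((1-\varepsilon)m_0+\varepsilon m_1)\ge h(\varepsilon)+(1-\varepsilon)\,\mathcal U(m_0)+\varepsilon\,\mathcal U(m_1).$$
*(b) If $\mathcal U$ satisfies (R9$_\kappa$) and $m_0,m_1$ are b.p.a.'s on one frame $X$ with $|X|\ge2$, then*
$$\mathcal U\Big(\frac{m_0+m_1}2\Big)\ge\frac{\mathcal U(m_0)+\mathcal U(m_1)}2+\frac{\kappa(2|X|)}{16}\,d(m_0,m_1)^2.$$

**Proof.** (a) Let $\varepsilon n$ be an integer, and choose $J\subseteq\{1,\dots,n\}$ uniformly among the sets of that size. Given $J$, let $R_1,\dots,R_n$ be independent, with distribution $m_1$ for indices in $J$ and $m_0$ for the others. Each projection of $R=R_1\times\dots\times R_n$ has distribution $(1-\varepsilon)m_0+\varepsilon m_1$.

Different values of $J$ place $R$ in disjoint parts of the product frame. Reorder the coordinates within each part and delete the points outside these parts. Then $R$ becomes the product of a uniform Bayesian b.p.a. on $\binom n{\varepsilon n}$ points, $n-\varepsilon n$ copies of $m_0$, and $\varepsilon n$ copies of $m_1$. By (R1) and (R3)–(R5),
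$$n\,\mathcal U((1-\varepsilon)m_0+\varepsilon m_1)\ge\log\binom n{\varepsilon n}+(n-\varepsilon n)\,\mathcal U(m_0)+\varepsilon n\,\mathcal U(m_1).$$
Divide by $n$ and let $n\to\infty$.

(b) Toss a fair coin $B$, draw $R$ from $m_B$, and let $m$ be the distribution of $R\times\{B\}$ on $X\times\{0,1\}$. By (a) and (R7),
$$T_{\mathcal U}(m)\le\mathcal U\Big(\frac{m_0+m_1}2\Big)-\frac{\mathcal U(m_0)+\mathcal U(m_1)}2.$$
The difference $m-m^\times$ equals $(m_0(A)-m_1(A))/4$ at $A\times\{0\}$, and the negative of this at $A\times\{1\}$. Hence $d(m,m^\times)\ge d(m_0,m_1)/4$ for both distances. Now apply (R9$_\kappa$). ∎

To obtain a series, I have to show that the gains in (b) on frames of different sizes add up. Define the *deficiency* of a b.p.a. on $X$ by
$$D(m)=c\log|X|-\mathcal U(m).$$
It is nonnegative by Theorem 1, additive on products, and zero on vacuous assignments.

For $2\le M\le n$, let $m_{n,M}$ be the distribution of $X\setminus\{z\}$, where $|X|=n$ and $z$ is uniform in a fixed $M$-element set $Z\subseteq X$. Write $D(n,M)$ for its deficiency. Splitting $Z$ into halves and using Theorem 3(b), with $\kappa=0$, gives
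$$D(n,2M)\le D(n,M)\qquad(2M\le n).\tag{2}$$
A selection that is uniform in $Z\setminus\{z\}$ with probability $M/n$, and otherwise uniform in $X\setminus Z$, is uniform on $X$. Thus $AU(m_{n,M})=\log n$, and
$$D(n,M)\le(c-1)\log n.\tag{3}$$

**Theorem 4** *Let $\mathcal U$ satisfy (R9$_\kappa$). Let $M=2^b<n$ with $b\ge1$ an integer, and assume $b=1$ if $d=d_{Bel}$. Put $n'=2n-M$. Then*
$$2D(n',M)\le D(n,M)-\frac{b\,\kappa(4n)}{64}+(c-1)\frac{M^2}{n'^2}\log(e\,n'^2).$$

**Proof.** Let $Z,Z'$ be disjoint copies of $\{0,1\}^b$, and let $C$ be a further set of $2(n-M)$ points. For a binary string $u$ of length at most $b$, let $m^u$ be the distribution of
$$(C\cup Z\cup Z')\setminus\{z,z'\},$$
where $(z,z')$ is uniform among the pairs in $Z\times Z'$ whose sum modulo 2 begins with $u$. The frame has $2n$ points.

Translating $Z'$ shows that $D(m^u)$ depends only on the length of $u$. For the zero string of length $b$, the b.p.a. $m^u$ is a relabeling of the product of $m_{n,M}$ with a vacuous b.p.a. on two points. Its deficiency is therefore $D(n,M)$.

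For shorter $u$ we have $m^u=(m^{u0}+m^{u1})/2$. The two halves share no focal element, so their distance $d_{mass}$ is $1$. If $b=1$, their distance $d_{Bel}$ is at least $1/2$, as is seen at any focal element. Let $m^*$ correspond to the empty string, for which $z$ and $z'$ are independent. Applying Theorem 3(b) $b$ times gives
$$D(m^*)\le D(n,M)-b\,\kappa(4n)/64.\tag{4}$$

Now let $R_i=(C\cup Z)\setminus\{z_i\}$, $i=1,2$, be independent with distribution $m_{n',M}$. Split $(C\cup Z)^2$ into $Z\times Z$ and its complement $\Omega$. Then
$$(R_1\times R_2)\cap\Omega=(C\times C)\ \cup\ ((Z\setminus\{z_1\})\times C)\ \cup\ (C\times(Z\setminus\{z_2\})).$$
This random set is a relabeling of the product of $m^*$ with the vacuous b.p.a. on $C$. Its uncertainty is $c\log|\Omega|-D(m^*)$.

Choose $y_i$ uniformly in $Z\setminus\{z_i\}$, independently for $i=1,2$. The point $y=(y_1,y_2)$ lies in $R_1\times R_2$ and is uniform on $Z\times Z$. Put $\varepsilon=M^2/n'^2$. Using an independent coin, replace $R_1\times R_2$ by $\{y\}$ with probability $\varepsilon$, and by its intersection with $\Omega$ otherwise. Theorems 1 and 3(a) give
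$$c\log n'^2-2D(n',M)\ge h(\varepsilon)+(1-\varepsilon)\big(c\log|\Omega|-D(m^*)\big)+\varepsilon\log M^2.$$
Since $\log n'^2=h(\varepsilon)+(1-\varepsilon)\log|\Omega|+\varepsilon\log M^2$, this says that
$$2D(n',M)\le(1-\varepsilon)D(m^*)+(c-1)\big(h(\varepsilon)+\varepsilon\log M^2\big).$$
The claim follows from $D(m^*)\ge0$, inequality (4), and $h(\varepsilon)\le\varepsilon\log(e/\varepsilon)$. ∎

**Theorem 5** *If $\mathcal U$ satisfies (R0)–(R7), (R8$_c$) and (R9$_\kappa$), with $\kappa$ nonincreasing, then*
$$\sum_{N\ge4}\kappa(N)\lambda(N)\le2^{19}(c-1).$$

**Proof.** For $j\ge4$, put $b_j=1$ if $d=d_{Bel}$, and $b_j=\lceil j/4\rceil$ if $d=d_{mass}$. Let
$$M_j=2^{b_j},\qquad n_4=16,\qquad n_{j+1}=2n_j-M_j.$$
We have $M_j\le2^{1+j/4}$, and so
$$1\ge\frac{n_j}{2^j}=1-\sum_{i=4}^{j-1}\frac{M_i}{2^{i+1}}\ge1-\sum_{i\ge4}2^{-3i/4}>\frac12.$$
In particular $M_j<n_j$.

Let $x_j=2^jD(n_j,M_j)\ge0$. By (3), $x_4\le64(c-1)$. Since $M_{j+1}$ is $M_j$ or $2M_j$, inequality (2) and Theorem 4 give
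$$x_{j+1}\le x_j-\frac{2^jb_j\,\kappa(2^{j+2})}{64}+12\,j\,2^{-j/2}(c-1).$$
Here I used $4n_j\le2^{j+2}$, $n_{j+1}\ge2^j$, and $\log(e\,n_{j+1}^2)\le3j$. As $\sum_{j\ge4}12j2^{-j/2}<66$, summation yields
$$\sum_{j\ge4}2^jb_j\,\kappa(2^{j+2})\le64\cdot130\,(c-1).$$

We have $2^{j+2}\lambda(2^{j+2})\le24\cdot2^jb_j$, so this controls the terms of $\sigma^*$ with $n\ge6$. The terms with $2\le n\le5$ total at most $256\,\kappa(4)\le1024(c-1)$, by Theorem 2. Hence
$$\sigma^*\le(24\cdot64\cdot130+1024)(c-1)\le2^{18}(c-1),$$
and (1) completes the proof. ∎

## 5 Optimality of the Measures $AU_w+\theta\,GH$

The obvious way to raise $c$ is to add a multiple of $GH$ to $AU$, as in [10]. This does not give (R9). Let $R$ be a uniformly chosen two-element subset of a three-element frame, and let $S=R\times R$. Select each off-diagonal point of $S$ with probability $1/3$, and each diagonal point with probability $1/6$. This selection is uniform on all nine points. So $T_{AU}=T_{GH}=0$, although the two projections always coincide.

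I therefore need measures that respond to dependence between the random sets themselves.

**Definition 1** *Let $w_0,w_1,\dots\ge0$ satisfy $\sum w_k=1$ and $c_w:=\sum2^kw_k<\infty$. A **description** of $S$ is a sequence $W=(W_0,W_1,\dots)$ of finite-valued variables, jointly distributed with $S$, in which each $W_k$ is a function of $W_{k+1}$. Put*
$$\Phi(S;W)=\sum_{k\ge0}w_k\big[I(S;W_k)+2^kAU(S\mid W_k)\big],\qquad AU_w(S)=\inf_W\Phi(S;W).$$

At stage $k$, one pays one unit for each bit learned about the focal element, and $2^k$ units for each bit of uncertainty that remains. This is a weighted form of the successive refinement problem of rate-distortion theory [5], with a worst-case version of the logarithmic loss [2]. The chain-rule arguments in the next proof are the usual ones of that theory.

**Theorem 6** *The measure $AU_w$ satisfies (R0)–(R7) and (R8$_{c_w}$), and $AU\le AU_w\le c_wAU$.*

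**Proof.** Requirements (R0), (R1) and (R3) are immediate.

*Bounds and normalizations.* Let $\xi$ attain $AU(S)$ and be conditionally independent of $W$ given $S$. Each bracket in $\Phi$ is at least $I(\xi;W_k)+H(\xi\mid W_k)=AU(S)$. A constant description gives $AU_w\le c_wAU$. For Bayesian $S$, the description $W_k=S$ has cost $H(S)$, which proves (R7). If $S=A$ is constant, every description costs $c_w\log|A|$, which proves (R8$_{c_w}$).

*Continuity.* If $d_{mass}(m,m')=\varepsilon<1$, write $m=(1-\varepsilon)m_0+\varepsilon m_1$ and $m'=(1-\varepsilon)m_0+\varepsilon m_1'$, and let $B$ indicate the component used. Generate $W$ and $\xi$ from the random set by the same conditional distributions in both cases.

Each of $H(S)$, $H(S\mid W_k)$ and $H(\xi\mid W_k)$ exceeds $1-\varepsilon$ times its value given $B=0$ by an amount between $0$ and $h(\varepsilon)+\varepsilon|X|$. The values given $B=0$ are the same for $m$ and $m'$. Taking the maximum over $\xi$ and the infimum over $W$ gives
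$$|AU_w(m)-AU_w(m')|\le(2+c_w)\big(h(\varepsilon)+\varepsilon|X|\big).$$

*Monotone dispensability.* A transfer as in (R6) can be realized by random sets $S\subseteq S'$. Generate a description $W$ from $S'$ alone. Then $I(S;W_k)\le I(S';W_k)$, and each selection of $S$ is a selection of $S'$. Thus $\Phi(S;W)\le\Phi(S';W)$.

*Subadditivity.* Generate descriptions $W^1$ from $S_1$ and $W^2$ from $S_2$, independently given $S$. Put $W_k=(W_k^1,W_k^2)$. Then
$$I(S;W_k)=I(S_1;W_k^1)+I(S_2;W_k^2)-I(W_k^1;W_k^2).$$
Each selection $(\xi_1,\xi_2)$ of $S$ satisfies $H(\xi_1,\xi_2\mid W_k)\le H(\xi_1\mid W^1_k)+H(\xi_2\mid W^2_k)$. Therefore
$$AU_w(S)\le\Phi(S_1;W^1)+\Phi(S_2;W^2)-\sum_kw_kI(W_k^1;W_k^2),\tag{5}$$
and (R4) follows.

*Additivity.* Let $S=S_1\times S_2$ with independent factors, and let $W$ be any description of $S$. Independence gives
$$I(S;W_k)=I(S_1;W_k)+I(S_2;W_k,S_1).$$
Generate $\xi_1$ from $(S_1,W_k)$ so that it attains $AU(S_1\mid W_k)$. With fresh randomness, generate $\xi_2$ from $(S_1,S_2,W_k)$ so that it attains $AU(S_2\mid W_k,S_1)$. The two selections are independent given $(W_k,S_1)$. Hence
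$$AU(S\mid W_k)\ge H(\xi_1\mid W_k)+H(\xi_2\mid W_k,S_1,\xi_1)=AU(S_1\mid W_k)+AU(S_2\mid W_k,S_1).$$
The pairs $(W_k,S_1)$ form a description of $S_2$. Consequently $\Phi(S;W)\ge AU_w(S_1)+AU_w(S_2)$. Together with (R4), this proves (R5). ∎

By (5), the mutual information of $AU_w$ registers any dependence between nearly optimal descriptions of the two projections. I will show that such descriptions almost settle each question of the form "is $S\subseteq A$?". The reason is that answering such a question lowers $AU$ by a definite amount.

**Theorem 7** *Let $A\subseteq X$, let $B$ be the indicator of $S\subseteq A$, and let $t=\min\{Bel(A),1-Bel(A)\}$. Then*
$$AU(S)-AU(S\mid B)\ge\frac t{2|X|}.$$

**Proof.** For a probability $q$ on $X$, put $\ell_q(S)=\max_{x\in S}\log(1/q(x))$. I use the known minimax form of maximum entropy [6, 12]:
$$AU(S)=\min_qE\,\ell_q(S).\tag{6}$$
To verify it, note first that Gibbs' inequality gives $H(\xi)\le E\,\ell_q(S)$ for all $\xi$ and $q$. Conversely, let $q$ have maximal entropy among the distributions of selections, and let $p$ be another such distribution. The derivative of the entropy at $q$ in the direction of $p$ is nonpositive, so $\sum p(x)\log(1/q(x))\le H(q)$. Taking for $p$ the distribution of a point of $S$ that minimizes $q$ proves (6).

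We may assume $t>0$. Let $q$ attain (6). It is positive on every focal element, so $q(A)>0$.

If $q(X\setminus A)\ge1/(2|X|)$, replace $q$ by $q(\cdot\mid A)$ on the event $B=1$. There the loss falls by $-\log q(A)\ge1/(2|X|)$.

Otherwise, $\ell_q(S)>\log(2|X|)$ on the event $B=0$. Replacing $q$ by the uniform distribution on that event lowers the loss by more than $1$.

In both cases the expected loss falls by at least $t/(2|X|)$. Apply (6) to the two conditional distributions of $S$. ∎

**Theorem 8** *Suppose $w_k\ge w_{k+1}\ge w_k/4$ for all $k\ge1$. Let $m$ be a b.p.a. on $Y_1\times Y_2$, where $|Y_1|,|Y_2|\ge2$ and $N=|Y_1||Y_2|$. Let $\bar m$ be the distribution of $S_1\times S_2$. If $2^k\ge32N\lambda(N)$, then*
$$T_{AU_w}(m)\ge\frac{w_k}{128}\,d(\bar m,m^\times)^2.$$

**Proof.** By (R4) we may assume $w_k>0$. Let $P=|Y_1|\ge Q=|Y_2|$, and write $T=T_{AU_w}(m)$. Let $\mu$ be the joint distribution of $(S_1,S_2)$, and $\nu$ the product of its marginals.

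*Reduction to inclusion questions.* There is an indicator $G=G(S_1,S_2)$ with
$$d(\bar m,m^\times)=|E_\mu G-E_\nu G|$$
that is determined by the answers to at most $r$ questions "$S_i\subseteq A$?" about each $S_i$. The value of $r$ depends on the distance.

- For $d_{mass}$, take $r=P$. The questions with $A=Y_i\setminus\{y\}$ determine $S_i$ itself.
- For $d_{Bel}$, take $r=Q$. Indeed, $S_1\times S_2\subseteq F$ holds exactly when, for each $y\in Y_2$, either $S_2\subseteq Y_2\setminus\{y\}$ or $S_1\subseteq\{x\mid(x,y)\in F\}$.

In both cases $r\ge2$ and $P\log r\le N\lambda(N)$. Put $a_n=2^n/(4P)$. Then $a_k\ge8\log r\ge4+\log r$, and so
$$a_{k+j}\ge(1+j)a_k\ge4+\log r+4j.\tag{7}$$

*Nearly optimal descriptions answer the questions.* Fix $\varepsilon>0$, and choose descriptions with $\Phi(S_i;W^i)\le AU_w(S_i)+\varepsilon$. Let $B$ be the answer to one question about $S_i$. Let $t_n$ be the error probability of the best guess of $B$ from $W_n^i$.

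Fix $l\ge k$, and replace $W_n^i$ by $(W_n^i,B)$ for all $n\ge l$. The result is again a description. At stage $n\ge l$, the information term rises by $H(B\mid W_n^i)\le h(t_n)$. By Theorem 7, applied given each value of $W_n^i$, the other term falls by at least $2^nt_n/(2P)=2a_nt_n$. Therefore
$$\sum_{n\ge l}w_n\big[h(t_n)-2a_nt_n\big]\ge-\varepsilon.$$
Gibbs' inequality gives $h(t)\le at+\log(1+2^{-a})\le at+2^{1-a}$. Since $w_n\le w_l$, $a_l\ge1$ and $a_n\ge a_l+(n-l)$, it follows that
$$t_l\le4\cdot2^{-a_l}+\varepsilon/w_l.$$
Fix an integer $J$. For all sufficiently small $\varepsilon$, we then have $t_l\le8\cdot2^{-a_l}$ for $k\le l\le k+J$ and for every question.

Extend both $\mu$ and $\nu$ by generating $W^1$ from $S_1$ and $W^2$ from $S_2$ with independent randomness. Let $G_j$ be the value of $G$ computed from the guesses at stage $k+j$. Each pair $(S_i,W^i)$ has the same distribution under $\mu$ and $\nu$. So under either distribution, the union bound and (7) give
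$$\Pr(G_j\ne G)\le16r\,2^{-a_{k+j}}\le16^{-j}\qquad(0\le j\le J).\tag{8}$$

*Summation over the stages.* Put $I_n=I(W_n^1;W_n^2)$, computed under $\mu$. By (5),
$$I_{k+j}\le\frac{T+2\varepsilon}{w_{k+j}}\le4^j\,\frac{T+2\varepsilon}{w_k}.$$
Let $p,q$ be the distributions of $(W_n^1,W_n^2)$ under $\mu,\nu$. Their Kullback-Leibler divergence is $I_n$, and it dominates the squared Hellinger distance $\sum(\sqrt p-\sqrt q)^2$. By the Cauchy-Schwarz inequality, every function $f$ of $(W_n^1,W_n^2)$ therefore satisfies
$$|E_\mu f-E_\nu f|^2\le2\,(E_\mu f^2+E_\nu f^2)\,I_n.$$

Apply this to $G_0$ at stage $k$, and to $G_j-G_{j-1}$ at stage $k+j$ for $1\le j\le J$. The latter is a function of $(W_{k+j}^1,W_{k+j}^2)$ because descriptions are nested. By (8), its second moment is at most $17\cdot16^{-j}$ under either distribution. Adding the resulting bounds, and using (8) once more for $G-G_J$, we obtain
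$$|E_\mu G-E_\nu G|\le\Big(2+2\sqrt{17}\sum_{j\ge1}2^{-j}\Big)\sqrt{\frac{T+2\varepsilon}{w_k}}+2\cdot16^{-J}.$$
Let $\varepsilon\to0$ and then $J\to\infty$. Since $(2+2\sqrt{17})^2<128$, the theorem follows. ∎

It remains to choose the weights and to account for focal elements that are not rectangles.

**Theorem 9** *Let $1<c\le2$, and let $\kappa$ be nonnegative and nonincreasing, with*
$$\sum_{N\ge4}\kappa(N)\lambda(N)\le2^{-20}(c-1).$$
*Then there are weights $w$ and a number $\theta>0$ such that $\mathcal U=AU_w+\theta\,GH$ satisfies (R0)–(R7), (R8$_c$) and (R9$_\kappa$). Moreover, $AU\le\mathcal U\le c\cdot AU$, and moving positive mass to a proper superset strictly increases $\mathcal U$.*

**Proof.** By (1), $\sigma^*\le2^{-18}(c-1)$. For $n\ge2$, let $k(n)$ be the least $k$ with $2^k\ge32\cdot2^{n+1}\lambda(2^{n+1})$. Then $2^{k(n)}\le2^8\cdot2^n\lambda(2^n)$. Define
$$w_k=2^8\sum_{n\ge2}\kappa(2^n)\min\{1,4^{k(n)-k}\}\qquad(k\ge1).$$
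These weights satisfy $w_k\ge w_{k+1}\ge w_k/4$ and $w_{k(n)}\ge2^8\kappa(2^n)$. Also,
$$\sum_{k\ge1}2^kw_k\le2^8\sum_{n\ge2}3\cdot2^{k(n)}\kappa(2^n)\le3\cdot2^{16}\sigma^*\le\tfrac34(c-1).$$
Thus $w_0=1-\sum_{k\ge1}w_k$ is positive. Put $\theta=c-c_w$, so that $\theta\ge(c-1)/4\ge4\sigma^*$.

The measure $GH$ satisfies (R0)–(R6) and strictly increases when positive mass moves to a proper superset. It vanishes on Bayesian assignments, equals $1$ on the vacuous b.p.a. on two points, and lies between $0$ and $AU$. With Theorem 6, this gives every assertion except (R9$_\kappa$).

Let $2^n\le N<2^{n+1}$, and put $\rho=\Pr(S\ne S_1\times S_2)$ and $\delta=d(\bar m,m^\times)$. Then
$$T_{GH}(m)=E\log\frac{|S_1||S_2|}{|S|}\ge\rho\log\frac N{N-1}\ge\frac\rho N.$$
We have $2N\kappa(N)\le4\sigma^*\le\theta$. Theorem 8, with $k=k(n)$, now yields
$$T_{\mathcal U}(m)\ge2\kappa(N)(\rho+\delta^2)\ge\kappa(N)(\rho+\delta)^2.$$
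Finally, $d(m,\bar m)\le\rho$, so $d(m,m^\times)\le\rho+\delta$. ∎

**Corollary 10** *Consider measures satisfying (R0)–(R7) and (R8$_c$) on all frames.*

*(a) One of them is strictly subadditive if and only if $c>1$. It can then be chosen between $AU$ and $c\cdot AU$.*

*(b) Let $c>1$ and $p\ge0$. One of them satisfies (R9$_\kappa$) with $\kappa(N)=\gamma/(N\log^pN)$ for some $\gamma>0$ if and only if $p>1$ in the case of $d_{Bel}$, and $p>2$ in the case of $d_{mass}$.*

*(c) Let $1<c\le2$ and $N\ge4$. The supremum of the coefficients in a Pinsker inequality that one of them satisfies on all frames with at most $N$ elements is, up to absolute factors,*
$$\frac{c-1}N\quad\text{for }d_{Bel},\qquad\frac{c-1}{N\log N}\quad\text{for }d_{mass}.$$

**Proof.** Part (b) follows from Theorems 5 and 9 and the convergence test for $\sum\lambda(N)/(N\log^pN)$. For $c>2$, add $(c-2)GH$ to the measure constructed for $c=2$. These measures and Theorems 1 and 2 give (a). For (c), apply Theorems 5 and 9 to a function $\kappa$ that is constant up to $N$ and zero afterwards. ∎

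## 6 Conclusion

Harmanec's requirements (R0)–(R7) are compatible with a mutual information that vanishes only for noninteractive subsystems. His normalization (R8) rules this out, but an arbitrarily small increase in the unit of nonspecificity removes the obstacle. In particular, $AU$ is a limit of strictly subadditive measures satisfying (R0)–(R7).

The sensitivity so gained is limited. No value of $c$ permits a Pinsker inequality with a positive coefficient independent of the frame. Each rate in Corollary 10(c) is attainable for a given $N$, yet no single measure attains it for all $N$, because the series in Theorem 5 would diverge.

I have not tried to optimize the absolute constants. The measures $AU_w$ are defined by an optimization over descriptions, and I give no efficient algorithm for evaluating them. Whether an efficiently computable measure can attain the same bounds remains open.
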